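# How much verified data does it take to learn a Gaussian? A minimax answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-verified learner has a few verified samples and many untrusted ones, of which only a fraction $\alpha$ is genuine. Optimal rates in this model have been posed as an open problem, and the known high-accuracy guarantee requires a Gaussian with known covariance. We determine the minimax rate for learning an arbitrary $d$-dimensional Gaussian in total variation, up to universal constants, for all dimensions, sample sizes and $\alpha$. For small error $\delta$, untrusted data lowers the verified sample complexity from $d^2/\delta^2$ to $\min\{d^2/\delta^2,\ d\log^2(1/\alpha)/\delta^4\}$, and no further. For fixed $\alpha\le 1/2$ and $\delta$, we also attain this verified sample size in time polynomial in $d$.

## 1 Introduction

Charikar, Steinhardt and Valiant [3] introduced semi-verified learning as a robust counterpart of semi-supervised learning. They asked which tasks a small verified sample makes possible, and how its size must depend on the fraction of genuine untrusted data. Chaudhuri, Li and Courtade [4] later posed the optimal statistical rates of the model as an open question (see also [7]).

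Existing results fall into two groups. The first allows an unknown covariance, but its error does not vanish when the contamination level is fixed [3, 10, 12, 15]. The second reaches any accuracy with a dimension-free number of verified samples, but assumes a Gaussian with identity covariance [7]. For an arbitrary Gaussian, we know of no earlier way to get below the contamination level other than discarding the untrusted data, which takes order $d^2$ verified samples. We therefore study the following question:

> *How many verified and untrusted samples are necessary and sufficient to learn an arbitrary Gaussian?*

Our starting point is an idea of Ţifrea, Yüce, Sanyal and Yang [20]. In Fano's method, the divergences of two independent datasets add. Hence one family of distributions that is hard for both datasets limits every way of combining them. For symmetric Gaussian mixtures, they deduce that semi-supervised learning cannot beat the rate obtained by switching between supervised and unsupervised learning.

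In Sections 2 and 3, we identify the families that are hard for both verified and untrusted data. An adversary can completely hide a decrease of the covariance, provided that the decrease has small trace. This gives a lower bound which is smaller than the switching rate in a wide regime, and we construct an estimator that matches it. In Section 4, we obtain the optimal number of verified samples in polynomial time.

## 2 Problem setting and background

### 2.1 Semi-verified learning of a Gaussian

**Data distribution.** The target is $P=N(\mu,\Sigma)$ on $\mathbb R^d$, with arbitrary $\mu$ and $\Sigma\succ0$. The learner receives $m$ verified i.i.d. samples from $P$ and $n$ untrusted points. Each untrusted point is independently an *inlier* with known probability $\alpha\in(0,1)$, and inliers are i.i.d. from $P$. An adversary chooses the other points. It knows $P$, the algorithm and the inliers, but does not see the verified sample. We set
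$$L=\log(1/\alpha),$$
so that $L\approx\varepsilon$ when the contamination level $\varepsilon=1-\alpha$ is small.

**Evaluation metric.** The minimax error $\mathcal R(m,n)$ is the infimum of all $r$ for which some estimator achieves $\mathrm{TV}(\hat P,P)^2\le r$ with probability at least $0.9$, for every target and adversary.

**Notation.** The symbols $c,C$ denote positive universal constants, which $\lesssim$ and $\asymp$ hide. We write $P_S=N(0,S)$, with density $p_S$. A *quadratic set* has the form $\{q\ge0\}$ or $\{q>0\}$ for a polynomial $q$ of degree at most two.

### 2.2 Minimax rates with a single source

Table 1 gives the two baselines (see [1, 5] and Appendix B.2). The *switching rate* is the smaller of the two.

| Data used | Squared total variation error |
|---|---|
| Verified only | $\min\{1,\ d^2/m\}$ |
| Untrusted only | $\min\{1,\ d^2/n+L^2\}$ |

*Table 1. Single-source minimax rates.*

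### 2.3 Algorithms that decode and then select

The usual semi-verified algorithm builds a list of candidates from the untrusted data and uses the verified data to pick one [3]. For identity covariance, a list of dimension-free size achieves any accuracy [7]. This fails when the covariance is unknown.

**Proposition 1 (Accurate lists are long).** *Let $\delta\le c\min\{1,L\}$. Suppose that an algorithm using only untrusted data returns, for every Gaussian target and with probability $0.9$, a list containing a distribution within total variation $\delta$ of the target. Then, for every $n$, its worst-case list size is at least $\exp(c\,d\min\{d,L^2/\delta^2\})$.*

The proof is in Appendix C. Our estimator avoids long lists by using verified data before decoding as well as after it.

### 2.4 Prior error bounds

**Upper bounds.** For $\Sigma=I$ and $\alpha\le1/2$, Chen, Compton, Kane and Li [7] reach error $\delta$ with $m=O(L^2/\delta^4)$ and $n=d^{O(L^2/\delta^2)}+\exp\exp(O(L^2/\delta^2))$. For unknown $\Sigma$, list decoders achieve total variation bounded away from one [12], or relative Frobenius error $\mathrm{poly}(1/\alpha)$ [10].

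**Lower bounds.** Chen et al. [7] show that their list size is optimal. Semi-verified lower bounds for mean estimation under moment assumptions appear in [3, 15]. None of these determines the rate for general Gaussians.

## 3 Minimax rates for semi-verified learning

### 3.1 Minimax rate

**Theorem 1 (Semi-verified minimax rate).** *For all $d,m,n\ge1$ and $\alpha\in(0,1)$,*
$$\mathcal R(m,n)\asymp\min\left\{1,\ \frac{d^2}{m},\ \frac{d^2}{n}+\frac{L^2}{1+k}\right\},\qquad k=\min\left\{L\sqrt{\frac md},\ \log\Big(1+\frac{nL^2}{d^2}\Big)\right\}.$$
*The lower bound holds even for i.i.d. outliers.*

**Proof sketch.** The full proof is in Appendix B. For the lower bound, we shrink the identity covariance by about $a$ in $r$ unknown directions. If $ar\le L$, the adversary can make the untrusted data exactly $N(0,I)$. The verified data cannot find the directions if $a\lesssim\sqrt{d/m}$. This yields the first term in $k$. The second comes from perturbations that are hidden except on a rare tail event.

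For the upper bound, every Gaussian consistent with the untrusted data must fit under it after scaling by the inlier fraction. This bounds $\int\max_jp_j$ for small families of consistent candidates. We show that this integral is large when the covariances are far apart in Frobenius norm but close in operator norm. The verified sample supplies the operator norm constraint, so only a short list survives.

> **Algorithm 1.** Parameters: $\rho\asymp L/k$, $\ \Delta\asymp L/\sqrt k$, $\ M=\lceil e^{k/8}\rceil$.
> 1. Compute the sample mean $\hat\mu$ and covariance $\hat\Sigma$ of half of the verified data. Apply $x\mapsto\hat\Sigma^{-1/2}(x-\hat\mu)$ to all data. Set $\mathcal B=\{S=S^\top:\|S-I\|_{op}\le\rho\}$.
> 2. Pair the untrusted points $Y_i$. Let $\hat Q$ be the empirical distribution of the differences $Z_i=(Y_{2i}-Y_{2i-1})/\sqrt2$.
> 3. Let $\mathcal F$ consist of all $S\in\mathcal B$ such that $\hat Q(E)\ge\alpha^2P_S(E)-L/M$ for every intersection $E$ of at most $M$ quadratic sets.
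> 4. Take a maximal subset of $\mathcal F$ that is $\Delta$-separated in Frobenius norm.
> 5. Select among the corresponding $P_S$ with the remaining verified data, and undo the affine map.

**Remarks on the theorem.** Algorithm 1 is needed only when $k\gtrsim1+L^2$. Otherwise switching is optimal. The algorithm is not computationally efficient, a point we return to in Section 4.

### 3.2 Comparison with switching in different regimes

Solving $\mathcal R(m,n)\le\delta^2$ for $m$ and $n$ gives both sample complexities.

**Corollary 1.** *Let $\delta\le c\min\{1,L\}$. Up to the values of the universal constants, total variation error $\delta$ is achievable if and only if*
$$m\gtrsim\frac{d^2}{\delta^2},\qquad\text{or}\qquad m\gtrsim\frac{dL^2}{\delta^4}\ \text{ and }\ n\ge\frac{d^2}{L^2}\,e^{\Theta(L^2/\delta^2)}.$$

For fixed $\alpha$, the rate simplifies to
$$\min\left\{1,\ \frac{d^2}m,\ \sqrt{\frac dm}+\frac1{\log(e+n/d^2)}\right\},$$
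and there are three regimes.

**1. Verified data is scarce.** If $m\lesssim d$, the error stays constant, however large $n$ is.

**2. Verified data is abundant.** If $m\gtrsim d^3$, discarding the untrusted data is optimal.

**3. Verified data is moderate.** If $d\ll m\ll d^3$, the ratio of the minimax rate to the switching rate vanishes exactly when $\log(e+n/d^2)\gg\max\{1,m/d^2\}$. In particular, $m\gg d$ and $n\gg d^2$ suffice for consistency, even with 99% outliers.

The conclusion of [20] thus carries over to the first two regimes and can fail in the third. It also carries over when only the mean is wanted.

**Proposition 2 (No gain for the mean alone).** *When $\Sigma$ is unknown, for every $n$ and every estimator there are a target and an adversary for which $\|\Sigma^{-1/2}(\hat\mu-\mu)\|^2\gtrsim\min\{1,L^2,d/m\}$ with probability more than $0.1$.*

For small $L$ and large $n$, this is matched by switching between the verified sample mean and Tukey's median [6].

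## 4 Reaching the optimal verified sample size in polynomial time

We count real arithmetic operations, and treat spectral decompositions and convex quadratic programs as polynomial-time primitives.

**Theorem 2.** *Fix $\alpha,\delta\in(0,1/2]$. There is an algorithm that learns every Gaussian to total variation $\delta$, with probability $0.9$, from*
$$m=C\,dL^2/\delta^4+O_{\alpha,\delta}(1)$$
*verified samples. Its running time and untrusted sample size are polynomial in $d$, with a degree depending on $\alpha$ and $\delta$.*

By Corollary 1, this $m$ is optimal up to a universal factor when $\delta$ is small and $d$ is large.

**Proof sketch.** We start from the coarse list of [10] and refine it. At an inaccurate candidate $S$, one quadratic program finds a polynomial whose Gaussian expectation grows when the covariance moves from $S$ in the direction $\Sigma-S$. Its Hermite coefficients yield a bounded number of directions, one of which makes progress. Appendix D gives the details.

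## 5 Related work

**Counting consistent candidates.** Summing the mass of the cells on which each candidate has the largest density is the argument of [7], which builds on [11]. The quantity $\int\max_jp_j$ is the Shtarkov integral. Mourtada [16] relates it to Gaussian width for location families. For covariances we need Lemma 3, a one-sided form of Talagrand's minoration for Gaussian chaos [19]. We prove it by soft-max integration by parts, as in the comparison inequalities of [17].

**Hiding and finding signals.** Logarithmic dependence on $n$ also arises for missing data under realizable contamination [21]. Our efficient algorithm borrows the minimum-norm principle of list-decodable regression [13, 18] and the flattening of Hermite tensors used in [7].

## 6 Discussion and future work

Theorem 1 settles the rate of semi-verified learning for the family of all Gaussians. Verified data is needed to estimate the covariance in operator norm, and untrusted data can then turn this into a short list that is accurate in Frobenius norm.

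We do not treat other families, unknown $\alpha$, or adversaries who see the verified sample. The exponent and the additive constant in Theorem 2 are large, and their optimal dependence on $\alpha$ and $\delta$ remains open.

## Appendix A. Standard facts

**(F1)** If $S,S'$ have spectra in $[1/2,3/2]$, then $\mathrm{TV}(P_S,P_{S'})\asymp\min\{1,\|S-S'\|_F\}$ [9]. The closed-form expressions also give
$$\mathrm{KL}(P_S\|P_{S'})\lesssim\|S-S'\|_F^2,\qquad\int\sqrt{p_Sp_{S'}}\le e^{-c\|S-S'\|_F^2}.$$

**(F2)** Over a class of VC dimension $V$, the empirical frequencies of $n$ i.i.d. samples are within $C\sqrt{V/n}$ of their means with probability $0.99$ [22]. Intersections of at most $M$ quadratic sets have VC dimension $O(d^2M\log(2M))$ [2].

**(F3)** Given at most $M$ candidates $P_j$ and $m$ fresh samples from $P$, the minimum distance estimate satisfies $\mathrm{TV}(\hat P,P)\le3\min_j\mathrm{TV}(P_j,P)+C\sqrt{\log(2M)/m}$ with probability $0.99$ [8].

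**(F4)** For $m\ge Cd$ Gaussian samples, with probability $0.99$, both $\|\Sigma^{-1/2}(\hat\mu-\mu)\|$ and $\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|_{op}$ are at most $C\sqrt{d/m}$ [22].

## Appendix B. Proof of Theorem 1

### B.1 Proof of the lower bound

We first adapt the two-source Fano argument of [20].

**Lemma 1.** *Let $P_1,\dots,P_J$, with $J\ge2$, be Gaussians at pairwise total variation at least $2t$. Let $Q_j\ge\alpha P_j$ be probability measures. If some $P_0$ satisfies*
$$m\,\mathrm{KL}(P_j\|P_0)+n\,\mathrm{KL}(Q_j\|P_0)\le\tfrac14\log J\quad\text{for all }j,\tag{1}$$
*then $\mathcal R(m,n)\ge t^2$.*

*Proof.* Draw $j$ uniformly, and draw the outliers from $(Q_j-\alpha P_j)/(1-\alpha)$. The untrusted data is then i.i.d. from $Q_j$. An estimator that has error below $t$ with probability $0.9$ identifies $j$ with that probability. If all data came from $P_0$, it would succeed with probability $1/J$. By data processing, the average of the left side of (1) is at least $0.9\log J-h(0.9)\ge0.4\log J$, where $h$ is the binary entropy. This contradicts (1). ∎

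**Lemma 2.** *For $1\le r\le d$, there are $J\ge\max\{2,e^{cdr}\}$ matrices $0\preceq H_j\preceq I$ of rank at most $r$, with $\|H_i-H_j\|_F\ge c\sqrt r$ for $i\ne j$.*

*Proof.* If $dr$ is below a large constant, take $0$ and a projection of rank $r$. Otherwise let $r'=\min\{r,\lfloor d/2\rfloor\}$ and $N=r'(d-r')\ge dr/6$. At least half of the sign matrices $G$ of size $r'\times(d-r')$ satisfy $\|G\|_{op}\le C\sqrt d$ [22]. A Hamming ball of radius $N/4$ holds at most a fraction $e^{-N/8}$ of all sign matrices. Greedy selection therefore finds $e^{N/8}/2$ such matrices at pairwise Hamming distance at least $N/4$. For each, take $H=\frac12U^\top U$ with $U=[\,I_{r'},\ G/(C\sqrt d)\,]$. The off-diagonal block gives the separation. ∎

For $0<a\le1/2$, set
$$P_0=N(0,I),\qquad P_j=N(0,I-aH_j),\qquad s^2=a^2r.$$
Then $\mathrm{KL}(P_j\|P_0)\le s^2/2$. By (F1), condition (1) implies $\mathcal R\gtrsim\min\{1,s^2\}$.

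In an eigenbasis of $H_j$, the log-likelihood ratio is
$$\ell=\log(p_j/p_0)=\tfrac12\sum_{i\le r}\big[\log(1+b_i)-b_ix_i^2\big],\qquad 0\le b_i\le2a.$$
Since $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$, we have for all $\lambda\ge0$
$$\ell\le ar,\qquad\mathbb E_{P_0}e^{\lambda\ell}=\prod_i\frac{(1+b_i)^{\lambda/2}}{(1+\lambda b_i)^{1/2}}\le e^{\lambda^2s^2}.\tag{2}$$
Let $T=\min\{1,d^2/m\}$, and let $c_0$ be a sufficiently small constant. We use three adversaries.

**No hiding.** Take $Q_j=P_j$, $r=d$ and $s^2=c_0\min\{1,d^2/(m+n)\}$. Then (1) holds, so $\mathcal R\gtrsim\min\{T,d^2/n\}$.

**Exact hiding.** Take $a=c_0\min\{1,L,\sqrt{d/m}\}$ and $r=\min\{d,\lfloor L/a\rfloor\}$. By (2), $\alpha p_j\le p_0$, so we may take $Q_j=P_0$. Condition (1) holds because $ms^2\le c_0^2dr$. Since $s^2\ge\min\{a^2d,aL/2\}$,
$$\mathcal R\gtrsim\min\{T,\ L^2,\ L\sqrt{d/m}\}.$$

**Approximate hiding.** Let $\Lambda=1+\log(1+nL^2/d^2)$. Take $r=d$ and $s^2=c_0\min\{T,L^2/\Lambda\}$. Define
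$$f_+=(\alpha p_j-p_0)_+,\qquad f_-=(p_0-\alpha p_j)_+,\qquad\eta=\int f_+.$$
Then $\int f_-=1-\alpha+\eta$. With $\theta=\eta/(1-\alpha+\eta)$, the function
$$q_j=\alpha p_j+(1-\theta)f_-=p_0+f_+-\theta f_-$$
is a probability density that dominates $\alpha p_j$.

By (2), $\chi^2(P_j\|P_0)\le e^{4s^2}-1\le L^2$. As $\alpha L\le1-\alpha$, this gives
$$\int f_-^2/p_0\le(1-\alpha)^2+\alpha^2\chi^2(P_j\|P_0)\le2(1-\alpha)^2.$$
The functions $f_\pm$ have disjoint supports, and $\eta^2\le\int f_+^2/p_0$. Hence $\chi^2(Q_j\|P_0)\le3\int f_+^2/p_0$.

For $\lambda\ge1$ we have $(e^x-1)_+\le e^{\lambda x}/\lambda$. Taking $\lambda=L/(4s^2)\ge1$ and using (2),
$$\int\frac{f_+^2}{p_0}=\mathbb E_{P_0}(e^{\ell-L}-1)_+^2\le\frac{e^{-2\lambda L+4\lambda^2s^2}}{\lambda^2}=\frac{16s^4}{L^2}e^{-L^2/(4s^2)}\le16c_0^2L^2e^{-\Lambda}.$$
Thus $n\,\mathrm{KL}(Q_j\|P_0)\le48c_0^2d^2$. Condition (1) holds, and $\mathcal R\gtrsim\min\{T,L^2/\Lambda\}$.

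Finally, $L^2/(1+k)\asymp\min\{L^2,L\sqrt{d/m}\}+L^2/\Lambda$. The largest of the three bounds is therefore the claimed rate. ∎

### B.2 Proof of the upper bound

**Lemma 3.** *Let $A_1,\dots,A_J$, with $J\ge4$, be symmetric matrices such that $\|A_i-A_j\|_F\ge a>0$ and $\|A_i-A_j\|_{op}\le a/(8\sqrt{\log J})$ for $i\ne j$. Let $g\sim N(0,I)$ and $X_j=g^\top A_jg-\operatorname{tr}A_j$. Then $w:=\mathbb E\max_jX_j\ge a\sqrt{\log J}/8$.*

*Proof.* The $X_j$ are centered and distinct, so $w>0$. Let $\beta=\log J/(8w)$ and $\pi_i=e^{\beta X_i}/\sum_je^{\beta X_j}$. Gaussian integration by parts gives $\mathbb E[X_i\pi_i]=\mathbb E\langle A_ig,\nabla\pi_i\rangle$. Summing over $i$,
$$w\ge\mathbb E\sum_i\pi_iX_i=\beta\,\mathbb E\sum_{i,j}\pi_i\pi_j\|(A_i-A_j)g\|^2.\tag{3}$$

The lower tail bound of [14, Lemma 1] gives, for any matrix $B$,
$$\Pr\big(\|Bg\|^2\le\|B\|_F^2/2\big)\le\exp\big(-\|B\|_F^2/(16\|B\|_{op}^2)\big).$$
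So with probability at least $1-J^{-2}$, we have $\|(A_i-A_j)g\|^2\ge a^2/2$ for all $i\ne j$.

Let $\bar X$ be the average of the $X_j$. The variable $\max_jX_j-\bar X$ is nonnegative with mean $w$, so it is at most $4w$ with probability at least $3/4$. On this event, Jensen's inequality gives $\max_i\pi_i\le e^{4\beta w}/J\le1/2$, and hence $\sum_{i\ne j}\pi_i\pi_j\ge1/2$.

The two events hold together with probability at least $1/2$. By (3), $w\ge\beta a^2/8$, which is the claim. ∎

**Lemma 4.** *Let $\rho\le1/2$ and $M\ge\max\{16,(1+e^{3L})^2\}$. Suppose that $S_1,\dots,S_M\in\mathcal B$ are $\Delta$-separated in Frobenius norm and that $\int\max_jp_{S_j}\le e^{3L}$. Then*
$$\Delta\lesssim L/\sqrt{\log M}+\rho\sqrt{\log M}.$$

*Proof.* Write $p_j=p_{S_j}$. By (F1), there is $r_0\asymp\sqrt L$ such that Frobenius distance at least $r_0$ implies $\int\sqrt{p_ip_j}\le e^{-6L}$. Take a maximal $r_0$-separated subfamily, of size $J_0$. Over this subfamily, apply Cauchy–Schwarz to $\sum p_j\le\sqrt{\max p_j}\,\sum\sqrt{p_j}$. This gives
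$$J_0^2\le e^{3L}\big(J_0+J_0(J_0-1)e^{-6L}\big),$$
which rearranges to $J_0\le1+e^{3L}$. So some ball of radius $r_0$, with center $S_0\in\mathcal B$, contains $J\ge\sqrt M$ of the matrices.

For these matrices, put $x=S_0^{1/2}g$ and $A_j=\frac12(I-S_0^{1/2}S_j^{-1}S_0^{1/2})$. Then
$$\log\frac{p_j(x)}{p_{S_0}(x)}=X_j-\mathrm{KL}(P_{S_0}\|P_{S_j}),$$
and the divergence is $O(L)$ by (F1). Jensen's inequality gives
$$3L\ge\log\mathbb E\max_j\frac{p_j(x)}{p_{S_0}(x)}\ge\mathbb E\max_jX_j-CL.$$
Since $S_i^{-1}-S_j^{-1}=S_i^{-1}(S_j-S_i)S_j^{-1}$, we have $\|A_i-A_j\|_F\gtrsim\Delta$ and $\|A_i-A_j\|_{op}\lesssim\rho$. Either $\Delta\lesssim\rho\sqrt{\log M}$, or Lemma 3 applies and gives $\Delta\sqrt{\log M}\lesssim L$. ∎

**Single-source estimators.** Let $\hat Q_0$ be the empirical distribution of the untrusted points. Apply (F2) to the events "the point is an inlier and lies in $E$", for quadratic sets $E$. These sets are closed under complements, so
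$$\sup_E|\hat Q_0(E)-P(E)|\le1-\alpha+Cd/\sqrt n.$$
The total variation between two Gaussians is attained on a quadratic set. A Gaussian that nearly minimizes this discrepancy therefore has error $O(L+d/\sqrt n)$. On the verified data, the same method has error $O(d/\sqrt m)$.

Let $K$ be a large constant. If $k<K(1+L^2)$, then $L^2/(1+k)\gtrsim\min\{1,L^2\}$, and these estimators prove the upper bound.

**Analysis of Algorithm 1.** Assume $k\ge K(1+L^2)$. Then $\sqrt{d/m}\le L/k\le1/(2K)$. Take $\rho=CL/k\le1/2$ and work in the coordinates of Step 1. By (F4), with probability $0.99$, we have $\Sigma\in\mathcal B$ and $\mathrm{TV}(P,P_\Sigma)\le\rho$.

Each $Z_i$ comes from two inliers with probability $\alpha^2$, independently, and then has law $P_\Sigma$. The definition of $k$ gives $d/\sqrt n\le2Le^{-k/2}$. By (F2), with probability $0.99$, every set $E$ in Step 3 satisfies
$$\alpha^2P_\Sigma(E)-\hat Q(E)\le CMLe^{-k/2}\le L/M.$$
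Hence $\Sigma\in\mathcal F$.

Take any $S_1,\dots,S_M\in\mathcal F$. Let $E_j$ be the set where $p_{S_j}$ is the largest density, with ties broken by index. These sets partition $\mathbb R^d$, and each is an intersection of at most $M$ quadratic sets. Therefore
$$\alpha^2\int\max_jp_{S_j}=\alpha^2\sum_jP_{S_j}(E_j)\le1+L\le e^L.$$
For large $K$, the number $M$ meets the conditions of Lemma 4. So for $\Delta=C'L/\sqrt k$ with $C'$ large, the list in Step 4 has fewer than $M$ elements. By maximality, one of them is within $\Delta$ of $\Sigma$.

The list is independent of the remaining verified data. By (F1) and (F3), with overall probability at least $0.97$,
$$\mathrm{TV}(\hat P,P)\lesssim\Delta+\rho+\sqrt{k/m}\lesssim L/\sqrt k,$$
where the last step uses $m\ge k^2/L^2$. ∎

## Appendix C. Proofs of Propositions 1 and 2

**Proposition 1.** Use the family of Appendix B.1 with $r=\min\{d,\lfloor L^2/(C\delta)^2\rfloor\}$ and $a=C\delta/\sqrt r$. For large $C$, its members are more than $2\delta$ apart. Since $ar\le L$, all of them can produce untrusted data with law $P_0$. A list entry is within $\delta$ of at most one member. The expected list size under $P_0$ is thus at least $0.9J\ge\sqrt J$. ∎

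**Proposition 2.** Let $a=c_0\min\{1,L,\sqrt{d/m}\}$ and $P_v=N(av,I-avv^\top)$. Let $v$ range over at least $\max\{2,e^{cd}\}$ unit vectors at pairwise distance at least $1/2$. Maximizing over $x$ gives
$$\log(p_v/p_0)\le-\tfrac12\log(1-a)+a/2\le L,$$
so we may take $Q_v=P_0$. Also $\mathrm{KL}(P_v\|P_0)\le a^2$, so (1) holds. The proof of Lemma 1, applied to the means, gives Euclidean error at least $a/4$. The Mahalanobis error is no smaller, because $\Sigma\preceq I$. ∎

## Appendix D. Proof of Theorem 2

It suffices to reach error $O(\delta)$. For a large constant $C_1$ and a small constant $c_1$, set
$$\lambda=C_1L/\delta^2,\qquad\rho=c_1/\lambda,\qquad t=\lambda\delta^2/32,\qquad\kappa=2e^{-t}.$$
Run Steps 1 and 2 of Algorithm 1 with $O(d/\rho^2)$ verified samples, so that $\Sigma\in\mathcal B$ and $\mathrm{TV}(P,P_\Sigma)\le\rho$. Let $n'$ be the number of differences $Z_i$. For large $n'$, with probability $0.99$, at least $N=\lceil\alpha^2n'/2\rceil$ of them come from two inliers. We call these differences inliers too.

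We use the following result of [10]. Given $\mathrm{poly}(d,1/\beta)$ points, of which a fraction $\beta<1/2$ is i.i.d. Gaussian, a polynomial-time algorithm returns $O(1/\beta)$ matrices. With probability $0.99$, one of them is within $\mathrm{poly}(1/\beta)$ of the covariance in relative Frobenius norm.

Apply this to the $Z_i$ and project the outputs onto the convex set $\mathcal B$. One resulting matrix is within $s_0=\mathrm{poly}(1/\alpha)\ge1$ of $\Sigma$ in Frobenius norm.

**Lemma 5.** *For $n'$ a sufficiently large polynomial in $d$, there are $\tau=\tau(\alpha,\delta)>0$ and a polynomial-time procedure that maps each $S\in\mathcal B$ to $O_{\alpha,\delta}(1)$ symmetric matrices $U$ with $\|U\|_F\le1$. With probability $0.99$, simultaneously for all $S$ with $\delta\le\|\Sigma-S\|_F\le s_0$, one output satisfies $\langle U,\Sigma-S\rangle\ge\tau$.*

Given the lemma, define the children of $S$ as the projections of the matrices $S+\tau U$ onto $\mathcal B$. For $S$ as in the lemma, one child lowers the squared distance to $\Sigma$ by at least $\tau^2$. Grow this tree to depth $\lceil s_0^2/\tau^2\rceil$ from every initial matrix. There are $O_{\alpha,\delta}(1)$ nodes in total, and one is within $\delta$ of $\Sigma$.

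Select among them by (F3), using $O_{\alpha,\delta}(1)$ fresh verified samples and estimating the required Gaussian probabilities to accuracy $\delta$ by sampling. The failure probabilities sum to less than $0.1$, which proves Theorem 2.

*Proof of Lemma 5.* Multiply the data by $S^{-1/2}$. The inliers now have law $P'=N(0,I+B)$, where $B=S^{-1/2}(\Sigma-S)S^{-1/2}$ satisfies
$$\|\lambda B\|_{op}\le4c_1,\qquad s:=\|B\|_F\in[\delta/2,2s_0].$$
Put $R=\lambda s$. Norms and inner products of functions refer to $L^2(N(0,I))$. Let $\ell_z$ be the log-density ratio of $N(0,I+zB)$ to $N(0,I)$, and let $f=e^{\ell_\lambda}$.

**Step 1: $f$ is concentrated where $\ell_1$ is large.** In an eigenbasis of $B$, with eigenvalues $b_i$,
$$\ell_z=\sum_i\xi(zb_i)(x_i^2-1)-\sum_i\zeta(zb_i),$$
where $\xi(y)=\frac{y}{2(1+y)}$ and $\zeta(y)=\frac12\log(1+y)-\xi(y)=y^2/4+O(|y|^3)$.

The function $2(\ell_\lambda-\lambda\ell_1)$ has mean $-\frac12R^2(1-1/\lambda+O(c_1))$. Its coefficients on $x_i^2-1$ are $O(\lambda^2b_i^2)$, so their squares sum to $O(c_1^2R^2)$. Using $\mathbb Ee^{a(x_i^2-1)}\le e^{2a^2}$ for $|a|\le1/4$, we get $\mathbb Ee^{2(\ell_\lambda-\lambda\ell_1)}\le e^{-3R^2/8}$. Since $2\lambda t\le R^2/4$ and $R\ge C_1L$,
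$$\|f\,1_{\{\ell_1<t\}}\|^2\le e^{2\lambda t}\,\mathbb Ee^{2(\ell_\lambda-\lambda\ell_1)}\le e^{-R^2/8}\le1/64.$$

The same moment bound shows that $\mathbb Ee^{4|\ell_\lambda|}$ and $\mathbb Ee^{2\ell_1}$ are $O_{\alpha,\delta}(1)$. So for some $t'=t'(\alpha,\delta)$, the set $E=\{\ell_1\ge t,\ |\ell_\lambda|\le t'\}$ satisfies $\|f-f1_E\|\le1/4$.

Let $g^*=\sum_{j\le D}\ell_\lambda^j/j!$ with $D$ even. Even Taylor polynomials of the exponential are positive, and $|g^*-f|\le2^{-D}e^{2|\ell_\lambda|}$. Choose $D=D(\alpha,\delta)$ so that $\|g^*-f\|\le1/8$ and $g^*\ge f/2$ on $E$. Then $\varphi=fe^{-\ell_1}1_E$ satisfies, everywhere,
$$0\le\varphi\le\min\{\kappa g^*,e^{t'}\}.$$

**Step 2: uniform sampling error.** Let $\mathcal P$ be the space of polynomials of degree at most $2D$. Let $\mathcal C$ be the class of intersections of four quadratic sets. Both are invariant under invertible linear maps, so the event below does not depend on $S$. Write $\hat{\mathbb E}$ for the average over the first $N$ inliers.

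For each element $h$ of an $L^2(P')$-orthonormal basis of $\mathcal P$, symmetrization and Sauer's lemma give
$$\mathbb E\sup_{F\in\mathcal C}|(\hat{\mathbb E}-\mathbb E_{P'})1_Fh|\le Cd\sqrt{\log N/N}.$$
Sum over the basis and apply Markov's inequality. With probability $0.99$, for all $F\in\mathcal C$ and $q\in\mathcal P$,
$$|(\hat{\mathbb E}-\mathbb E_{P'})1_Fq|\le C(d+1)^{2D+1}\sqrt{\log N/N}\;\|q\|_{L^2(P')}.$$

Now $\varphi=\int_0^{e^{t'}}1_{\{\varphi>y\}}\,dy$, and each set $\{\varphi>y\}$ lies in $\mathcal C$. Cauchy–Schwarz and Gaussian hypercontractivity give $\|q\|_{L^2(P')}^2\le9^D\|e^{\ell_1}\|\,\|q\|^2$. Also $\mathbb E_{P'}[\varphi q]=\langle f1_E,q\rangle$. A polynomial $N$ therefore ensures
$$|\hat{\mathbb E}[\varphi q]-\langle f1_E,q\rangle|\le\|q\|/8\quad\text{for all }q\in\mathcal P.\tag{4}$$

**Step 3: the quadratic program.** For $u\in\mathbb R^{n'}$, define $W_u\in\mathcal P$ by $\langle W_u,q\rangle=\frac1N\sum_iu_iq(Z_i)$ for all $q\in\mathcal P$. The procedure solves
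$$\min_{g\in\mathcal P,\ u}\ \|g\|^2+\|W_u-g\|^2\quad\text{subject to}\quad0\le u_i\le\kappa g(Z_i),\quad\frac1N\sum_iu_i\ge\frac12.$$
This program has polynomial size, and it is feasible with a large constant $g$. Let $(\hat g,\hat u)$ be a minimizer, with value $V^2$. The constraints imply
$$\frac14\le\frac{n'}{N}\cdot\frac1N\sum_i\hat u_i^2\le\frac{2\kappa}{\alpha^2}\langle W_{\hat u},\hat g\rangle\le\frac{4\kappa}{\alpha^2}V^2.$$
Since $t=C_1L/32$ and $L\ge\log2$, we get $V\ge3$ for large $C_1$.

Set $u_i^*=\varphi(Z_i)$ on the first $N$ inliers and $u_i^*=0$ elsewhere. By (4) and Step 1, $W_{u^*}$ is within $3/8$ of the projection of $f$ onto $\mathcal P$. As $\langle f,1\rangle=1$, the pair $(g^*,u^*)$ is feasible, and $\|W_{u^*}-g^*\|\le1/2$.

First-order optimality gives
$$\langle\hat g,g^*\rangle+\langle W_{\hat u}-\hat g,\ W_{u^*}-g^*\rangle\ge V^2.$$
Hence $\langle\hat g,f\rangle\ge V^2-V/2-V/8\ge2V$. The polynomial $W=\hat g/V$ thus satisfies
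$$\|W\|\le1,\qquad\mathbb E_{N(0,I+\lambda B)}W\ge2.\tag{5}$$

**Step 4: extracting directions.** Let $T_j$ be the symmetric coefficient tensors of $W$ in the normalized Hermite expansion, so that $\sum_j\|T_j\|_F^2\le1$. Wick's formula gives
$$\mathbb E_{N(0,I+\lambda B)}W=T_0+\sum_{j=1}^D\frac{\sqrt{(2j)!}}{2^jj!}\,\langle T_{2j},(\lambda B)^{\otimes j}\rangle.$$
The scalar coefficients are at most one. By (5), some $j\ge1$ has $|\langle T_{2j},(\lambda B)^{\otimes j}\rangle|\ge1/D$.

View $T_{2j}$ as a linear map on symmetric matrices, by contracting two indices. Then
$$\|T_{2j}B\|_F\ge\frac{s}{DR^j}\ge2\sigma s,\qquad\sigma:=\frac1{2D(2\lambda s_0)^D}.$$
Singular values below $\sigma$ contribute at most $\sigma^2s^2$ to $\|T_{2j}B\|_F^2$. The squared singular values sum to at most one. So at most $\sigma^{-2}$ of them reach $\sigma$, and one of the corresponding right singular vectors $U_0$ satisfies $|\langle U_0,B\rangle|\ge\sigma s$.

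The procedure outputs $\pm\frac12S^{-1/2}U_0S^{-1/2}$ for all these singular vectors and all $j\le D$. Each output has Frobenius norm at most one. One of them has inner product at least $\tau=\sigma\delta/4$ with $\Sigma-S$. ∎
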